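\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,amsthm,amsmath,enumerate}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cad}{\mathcal{C}_{a,d}}
\newcommand{\Pad}{\mathcal{P}_{a,d}}
\newcommand{\Ar}{\mathcal{A}}
\newcommand{\LL}{\mathcal{L}}

\title[Markov products with a given diagonal value]{Exact bounds for Chatterjee's coefficient and the coefficient of separation given one diagonal value of the Markov product}
\author{Claude}
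\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a bivariate copula $C$ let $\Psi(C)=C^T*C$. Spearman's footrule of $\Psi(C)$ is Chatterjee's coefficient $\xi(C)$, and Kendall's tau of $\Psi(C)$ is the coefficient of separation $\Lambda(C)$. For all $a\in(0,1)$ and $d\in[a^2,a]$ we find the exact range of each of these coefficients over the copulas with $\Psi(C)(a,a)=d$. The minima are algebraic. The two maxima are attained by the same copula, which comes from Dido's isoperimetric problem in a strip. One consequence is the pair of sharp inequalities
$$4\|\Psi(C)-\Pi\|_\infty^{3/2}\le\xi(C)\le 1-(6+\tfrac{3\pi}{2})\|M-\Psi(C)\|_\infty^2.$$
We also show that positive semidefiniteness characterizes the possible values of $\Psi(C)$ at $n$ diagonal points if and only if $n\le3$. For five points, even a positive semidefinite exchangeable extension of any fixed length is not sufficient.
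\end{abstract}

\maketitle

\section{Introduction}

A measure of directed dependence describes how much a predictor $X$ reveals about a response $Y$. Several such measures are built by drawing a second response $Y'$, conditionally independent of $Y$ given $X$ and with the same conditional law, and then measuring the concordance of $Y$ and $Y'$. If $(X,Y)$ has continuous marginals and copula $C$, then $(Y,Y')$ has copula $\Psi(C)=C^T*C$, where $*$ is the Markov product \cite{DNO}. Spearman's footrule of this copula is Chatterjee's coefficient \cite{Ch,DSS,Fu},
\begin{equation}\label{eq:xi}
\xi(C)=6\int_0^1\Psi(C)(u,u)\,du-2.
\end{equation}
Kendall's tau gives the coefficient of separation $\Lambda(C)=\tau(\Psi(C))$, see \cite{FLL,SE} and \cite{FL}. It extends the Mann--Whitney effect from two groups to a general predictor.

A single diagonal value $\Psi(C)(a,a)=d$ also has a statistical meaning. Consider the event that $Y$ does not exceed its $a$-quantile. Then $d-a^2$ is the part of the variance of its indicator that is explained by $X$, and $a-d$ is the mean squared error of the best prediction of this indicator. It is natural to ask what the predictability of one such event says about $\xi$ and $\Lambda$, and conversely.

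Drnov\v{s}ek, Kokol Bukov\v{s}ek and Stopar \cite{DKS}, motivated by \eqref{eq:xi}, found the best pointwise bounds for the diagonal section of $\Psi(C)$ when $\Psi(C)(a,a)=d$. In general no single copula attains these bounds everywhere, so integrating them does not give the range of $\xi$. For $\Lambda$ there is the further difficulty that it is not a linear functional of $\Psi(C)$.

Our main result gives the exact range of $\xi$ and the exact range of $\Lambda$ for all $a$ and $d$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}). The minima are attained by predictors that distinguish just two groups. Both maxima are attained by one model, with a continuum of conditional laws that have at most two atoms each. This model solves an isoperimetric problem. As a consequence we obtain
\begin{equation}\label{eq:stab}
4\|\Psi(C)-\Pi\|_\infty^{3/2}\le\xi(C)\le 1-(6+\tfrac{3\pi}{2})\|M-\Psi(C)\|_\infty^2,
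\end{equation}
where $\Pi(u,v)=uv$ and $M(u,v)=\min\{u,v\}$. These are sharp quantitative forms of the two basic properties of $\xi$: it vanishes only under independence, and it equals $1$ only under functional dependence.

For arbitrary copulas, the relations between a value at one point and Kendall's tau or Spearman's footrule are known \cite{NQRU,KKMO}. They give $1-\Lambda\ge4(a-d)^2$ and $1-\xi\ge6(a-d)^2$. We show that for Markov products the best constants are $4+2\pi$ and $6+\frac{3\pi}2$. Orenday Lares and Rockel \cite{OR} found the exact region of $\xi(C)$ and Blomqvist's beta of $C$ itself. Their inequality follows from the case $a=\frac12$ of our lower bound, see Remark~\ref{rem:OR}.

The method of \cite{DKS} rests on positive semidefiniteness. That paper asks whether this property characterizes the checkerboard copulas in the range of $\Psi$, and it raises the problem of prescribing several diagonal values. We show that positive semidefiniteness is sufficient for three diagonal values and not for four. For five values, none of its analogues of finite order is sufficient (Theorem~\ref{thm:psd}).

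Section~\ref{sec:prelim} fixes the notation. In Section~\ref{sec:pairs} we reduce the extremal problems to problems about one probability law on the unit interval. These are solved in Section~\ref{sec:lower} for the lower bounds and in Section~\ref{sec:upper} for the upper bounds. Section~\ref{sec:psd} treats several diagonal values, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We write $\II=[0,1]$ and $x_+=\max\{x,0\}$. Let $(U,V)$ have the copula $C$ as its distribution function. Let $\mu_t$ be the law of $V$ given $U=t$, with distribution function $F_t$ and quantile function $Q_t$. Then
\begin{equation}\label{eq:psi}
\int_0^1F_t(u)\,dt=u,\qquad \Psi(C)(u,v)=\int_0^1F_t(u)F_t(v)\,dt.
\end{equation}
Since $V$ has no atoms, independent samples from $\mu_s$ and $\mu_t$ are almost surely different for almost all $(s,t)$. We only consider such pairs $(s,t)$.

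Conversely, let $(\mu_t)_{t\in\II}$ be a measurable family of laws on $\RR$ whose mixture has no atoms. Transforming every $\mu_t$ by the distribution function of the mixture gives the conditional laws of a copula, which we call the copula \emph{generated} by the family. The transformation almost surely preserves the order of independent samples. By running through two families one after the other, we also see that the range of $\Psi$ is convex.

Kendall's tau of a copula is $\EE[\operatorname{sgn}(V_1-V_2)\operatorname{sgn}(V_1'-V_2')]$, where $(V_1,V_1')$ and $(V_2,V_2')$ are independent samples from it. Blomqvist's beta of a copula $A$ is $\beta(A)=4A(\frac12,\frac12)-1$.

For $a\in(0,1)$ and $d\in[a^2,a]$, let $\Cad$ be the set of copulas $C$ with $\Psi(C)(a,a)=d$. Let $\Pad$ be the set of probability laws on $\II$ with mean $a$ and second moment $d$. By \eqref{eq:psi}, $C\in\Cad$ if and only if the law of $P=F_U(a)$ belongs to $\Pad$. Throughout the paper we put
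\begin{equation}\label{eq:par}
\sigma=\sqrt{d-a^2},\qquad \varepsilon=a-d,\qquad L=1-2\varepsilon,\qquad c=\sqrt{(1-2a)^2+4\varepsilon^2}.
\end{equation}
Thus $\sigma^2$ is the variance of $P$, $\varepsilon=\EE[P(1-P)]$, and $L^2-c^2=4\sigma^2$.

Replacing $V$ by $1-V$ changes $(a,d)$ into $(1-a,1-2a+d)$. It preserves $\xi$, $\Lambda$ and the four numbers in \eqref{eq:par}. It is therefore enough to treat $a\le\frac12$.

\section{Pairs of conditional distributions}\label{sec:pairs}

Both coefficients can be computed from the way in which two conditional laws interlace. For $s,t\in\II$ define
$$S(s,t)=\{(x,y)\in(0,1)^2 \mid Q_s(x)>Q_t(y)\},$$
and, with $|S|$ denoting the area of $S$,
$$\omega(s,t)=2|S(s,t)|-1,\qquad \kappa(s,t)=2\iint_{S(s,t)}(x-y)\,dx\,dy.$$
The formula for $\Lambda$ in the next lemma is contained in \cite{FLL}.

\begin{lemma}\label{lem:rep}
For every copula $C$ and almost all $(s,t)$,
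\begin{equation}\label{eq:kappa}
\kappa(s,t)=\int F_s(1-F_s)\,d\mu_t+\int F_t(1-F_t)\,d\mu_s.
\end{equation}
Moreover, $\xi(C)=1-3\iint\kappa(s,t)\,ds\,dt$ and $\Lambda(C)=\iint\omega(s,t)^2\,ds\,dt$.
\end{lemma}

\begin{proof}
We have $Q_s(x)>v$ exactly when $x>F_s(v)$, so
$$F_s(v)(1-F_s(v))=\int_0^1(2x-1)\one\{Q_s(x)>v\}\,dx.$$
Hence the first integral in \eqref{eq:kappa} is the integral of $2x-1$ over $S(s,t)$. The second is the integral of $2y-1$ over the complement of $S(s,t)$, which equals the integral of $1-2y$ over $S(s,t)$. This proves \eqref{eq:kappa}.

By \eqref{eq:psi}, integrating \eqref{eq:kappa} over $s$ and $t$ gives $2\int_0^1(u-\Psi(C)(u,u))\,du$. By \eqref{eq:xi} this is $(1-\xi(C))/3$. Finally, given the values $s$ and $t$ of the two predictors, the two signs in the definition of Kendall's tau of $\Psi(C)$ are independent, and each has mean $\omega(s,t)$.
\end{proof}

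For a law $\lambda$ on $\II$, let $p\le q$ be the smaller and the larger of two independent samples from $\lambda$. Define
$$E(\lambda)=\EE(q-p)^3,\qquad T(\lambda)=\EE\big(2q(1-p)-1\big)_+^2,\qquad K(\lambda)=\EE\big[p(1-q)(1+q-p)\big].$$

\begin{proposition}\label{prop:bounds}
Let $C\in\Cad$ and let $\lambda$ be the law of $F_U(a)$. Then
$$E(\lambda)\le\xi(C)\le1-3K(\lambda),\qquad T(\lambda)\le\Lambda(C)\le1-4K(\lambda)+4\varepsilon^2.$$
\end{proposition}

\begin{proof}
The functions $\kappa$ and $\omega^2$ are symmetric, so consider $s,t$ with $p=F_s(a)\le q=F_t(a)$. Put $r=p(1-q)$. The set $S=S(s,t)$ contains $(p,1)\times(0,q)$ and is disjoint from $(0,p)\times(q,1)$.

In particular, $S$ contains the triangle $p<x<y<q$. The integral of $2(x-y)$ over this triangle is $-\frac13(q-p)^3$, and its integral over $\{x>y\}$ is $\frac13$. Hence $1-3\kappa\ge(q-p)^3$.

Next, let $X\sim\mu_s$ and $Y\sim\mu_t$ be independent. On $[0,a]$ both $1-F_s$ and $1-F_t$ are at least $1-q$. On $(a,1]$ both $F_s$ and $F_t$ are at least $p$. So \eqref{eq:kappa} gives
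\begin{align*}
\kappa&\ge(1-q)\big(\PP(X<Y\le a)+\PP(Y<X\le a)\big)+p\big(\PP(a<Y<X)+\PP(a<X<Y)\big)\\
&=(1-q)pq+p(1-p)(1-q)=r(1+q-p).
\end{align*}

Finally, $r\le q(1-p)\le|S|\le1-r$, and therefore
$$\big(2q(1-p)-1\big)_+^2\le\omega^2\le(1-2r)^2=1-4r(1+q-p)+4p(1-p)q(1-q).$$
The last product has mean $4\varepsilon^2$. The four claims now follow from Lemma~\ref{lem:rep}.
\end{proof}

The estimates in this proof concern one pair $(s,t)$ at a time. Three of them can always be turned into equalities for all pairs at once.

\begin{proposition}\label{prop:attain}
Let $\lambda\in\Pad$.
\begin{enumerate}[(i)]
\item Some $C\in\Cad$ satisfies $\xi(C)=E(\lambda)$.
\item Some $C\in\Cad$ satisfies both $\xi(C)=1-3K(\lambda)$ and $\Lambda(C)=1-4K(\lambda)+4\varepsilon^2$.
\item If $\lambda$ is supported on at most two points, then some $C\in\Cad$ satisfies $\Lambda(C)=T(\lambda)$.
\end{enumerate}
\end{proposition}

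\begin{proof}
Let $P\colon\II\to\II$ be nonincreasing with law $\lambda$. In (i) and (ii) we use families with $\mu_t((-\infty,1])=P(t)$, so the generated copulas belong to $\Cad$. For $s>t$ write $p=P(s)\le q=P(t)$.

(i) Let $\mu_t$ have the quantile function $x+\one\{x>P(t)\}$. Up to a null set, $S(s,t)$ is the union of $\{x>y\}$ and $\{p<x<y<q\}$. Thus $1-3\kappa=(q-p)^3$.

(ii) Let $\mu_t$ have mass $P(t)$ at the point $t$ and mass $1-P(t)$ at the point $t+1$. Up to a null set, the complement of $S(s,t)$ is $(0,p)\times(q,1)$. With $r=p(1-q)$ we get $\omega=1-2r$ and $\kappa=r(1+q-p)$.

(iii) If $\lambda$ is a point mass, take $C=\Pi$. Otherwise let $p<q$ be its atoms, and fix $h\in\II$. If $P(t)=p$, let $\mu_t$ spread the masses $p$ and $1-p$ uniformly over $[0,1]$ and $[2,3]$. If $P(t)=q$, let $\mu_t$ spread the masses $q$ and $1-q$ uniformly over $[h,h+1]$ and $[h+2,h+3]$. Then $\mu_t((-\infty,2])=P(t)$, so the generated copula is in $\Cad$. Within each group $\omega=0$. Between the groups, $\omega$ moves continuously from $q-p>0$ at $h=0$ to $2q(1-p)-1$ at $h=1$. For some $h$ it therefore equals $(2q(1-p)-1)_+$.
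\end{proof}

\begin{remark}\label{rem:43}
Lemma~\ref{lem:rep} also gives $\Lambda(C)\le\frac43\xi(C)$ for every copula $C$. Indeed, write $|\omega|=2h-h^2$ with $h\in\II$. Among sets of a given area, a superlevel set of $x-y$ maximizes the integral of $x-y$. Hence $1-3\kappa\ge3h^2-2h^3\ge\frac34\omega^2$. The constant is the best possible: two equally likely groups, uniform on $[0,1]$ and $[h,h+1]$, have $\xi=\frac12(3h^2-2h^3)$ and $\Lambda=\frac12(2h-h^2)^2$, and we may let $h\to0$.
\end{remark}

\section{Lower bounds for the two coefficients}\label{sec:lower}

In this section $0<a\le\frac12$. We minimize $E$ and $T$ over $\Pad$. On the whole real line, the optimality of two equal atoms for the cubic energy is known from the theory of interacting particles \cite{DLM}. The same kind of convexity argument handles the restriction to $\II$.

\begin{proposition}\label{prop:E}
The minimum of $E$ on $\Pad$ is $4\sigma^3$ if $\sigma\le a$, and $2\sigma^2d/a$ if $\sigma>a$.
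\end{proposition}

\begin{proof}
Let $\lambda_0$ have mass $1-m$ at $p_0$ and mass $m$ at $q_0$, where
$$(p_0,q_0,m)=\begin{cases}(a-\sigma,\ a+\sigma,\ \frac12); & \text{if }\sigma\le a,\\ (0,\ d/a,\ a^2/d); & \text{if }\sigma>a.\end{cases}$$
Then $\lambda_0\in\Pad$, and $E(\lambda_0)=2m(1-m)(q_0-p_0)^3$ has the stated value. The function $\Phi(x)=\int|x-y|^3\,d\lambda_0(y)$ satisfies
$$\Phi(x)\ge(1-m)(x-p_0)^3+m(q_0-x)^3=(1-2m)(x-p_0)(x-q_0)^2+g(x),$$
where $g$ is a polynomial of degree at most two. Either $m=\frac12$, or $m<\frac12$ and $p_0=0$. In both cases $\Phi\ge g$ on $\II$, with equality at $p_0$ and $q_0$.

Let $\lambda\in\Pad$ and $\eta=\lambda-\lambda_0$. Since $\eta$ annihilates quadratic polynomials, $\int\Phi\,d\eta\ge0$. The function $k(t)=\int(x-t)_+\,d\eta(x)$ has compact support, and $k''=\eta$ in the sense of distributions. The fourth derivative of $|x|^3$ is $12$ times the unit mass at $0$, so integration by parts gives
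$$E(\lambda)=E(\lambda_0)+2\int\Phi\,d\eta+12\int k(t)^2\,dt\ge E(\lambda_0).\qedhere$$
\end{proof}

For $T$ we use the fact that only pairs on opposite sides of $\frac12$ contribute.

\begin{lemma}\label{lem:two}
For every $\lambda\in\Pad$ there is $\lambda_0\in\Pad$, supported on at most two points, with $T(\lambda_0)\le T(\lambda)$.
\end{lemma}

\begin{proof}
We may assume $\sigma>0$. Let $P\sim\lambda$. Denote the first two moments of $(1-2P)_+$ by $m_1,s_1$, and those of $(2P-1)_+$ by $m_2,s_2$. Since $a\le\frac12$ and $\sigma>0$, we have $s_1>0$. If $s_2=0$, then $d/a\le\frac12$, and the law in $\Pad$ supported on $\{0,d/a\}$ has $T=0$. So let $s_2>0$.

The number $2q(1-p)-1$ can be positive only if $p=(1-x)/2$ and $q=(1+y)/2$ with $x,y\in(0,1]$. In that case it equals
$$\tfrac12xy\big(2-(\tfrac1x-1)(\tfrac1y-1)\big).$$
The function $(2-uv)_+^2$ is convex in each variable. Applying Jensen's inequality twice, with the weights $x^2$ and $y^2$, we obtain
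\begin{equation}\label{eq:jensen}
T(\lambda)\ge\tfrac12s_1s_2\Big(2-\big(\tfrac{m_1}{s_1}-1\big)\big(\tfrac{m_2}{s_2}-1\big)\Big)_+^2.
\end{equation}
Here $m_i\ge s_i$, and $m_1^2/s_1+m_2^2/s_2\le1$ by the Cauchy--Schwarz inequality. Increase $m_1$ and $m_2$ by the same amount until this sum equals $1$. This does not increase the right-hand side of \eqref{eq:jensen}, and it preserves $m_2-m_1=2a-1$.

With the new values, let $\lambda_0$ have mass $m_1^2/s_1$ at $(1-s_1/m_1)/2$ and mass $m_2^2/s_2$ at $(1+s_2/m_2)/2$. Under $\lambda_0$ the variable $2P-1$ has mean $m_2-m_1$ and second moment $s_1+s_2$. So $\lambda_0\in\Pad$, and $T(\lambda_0)$ equals the new right-hand side of \eqref{eq:jensen}.
\end{proof}

\begin{proposition}\label{prop:T}
The minimum of $T$ on $\Pad$ is $\frac12(2\sigma-c)_+^2$ if $d\le2(a^2-ad+d^2)$, and $2\sigma^2(2-a/d)_+^2$ otherwise. It is attained by a law supported on at most two points.
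\end{proposition}

\begin{proof}
If $\sigma=0$ or $c=0$, then $\Pad$ consists of one law and the claim is immediate. Otherwise the two-point laws in $\Pad$ have mass $\cos^2\theta$ at $p=a-\sigma\tan\theta$ and mass $\sin^2\theta$ at $q=a+\sigma\cot\theta$, where
$$\theta_1=\arctan\frac{\sigma}{1-a}\le\theta\le\theta_2=\arctan\frac a\sigma.$$
For such a law $T=\frac12f(\theta)_+^2$, where, with $b=1-2a\ge0$,
$$f(\theta)=\big(2q(1-p)-1\big)\sin2\theta=2\sigma+2\sigma b\cos2\theta-(b^2+2\varepsilon)\sin2\theta.$$
Since $4\sigma^2b^2+(b^2+2\varepsilon)^2=c^2$, we can write $f(\theta)=2\sigma-c\cos(2\theta-2\theta_0)$ with $\theta_0\in[\frac\pi4,\frac\pi2)$. Also $\theta_1\le\frac\pi4$, because $\sigma^2\le a(1-a)\le(1-a)^2$. Hence the minimum of $f$ is attained at $\min\{\theta_0,\theta_2\}$.

From $\sin2\theta_2=2a\sigma/d$ and $\cos2\theta_2=(d-2a^2)/d$ we get
$$f'(\theta_2)=\tfrac2d\big(2(a^2-ad+d^2)-d\big).$$
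If this is nonnegative, then $\theta_0\le\theta_2$ and the minimum of $f$ is $2\sigma-c$. Otherwise the minimum is attained at $\theta_2$, where $p=0$, $q=d/a$ and $f=2\sigma(2-a/d)$. Lemma~\ref{lem:two} shows that no other law gives a smaller value of $T$.
\end{proof}

Propositions~\ref{prop:bounds}, \ref{prop:attain}, \ref{prop:E} and~\ref{prop:T} together prove the first half of the main result.

\begin{theorem}\label{thm:lower}
Let $0<a\le\frac12$ and $d\in[a^2,a]$, and let $\sigma$ and $c$ be given by \eqref{eq:par}. The minima of $\xi(C)$ and $\Lambda(C)$ over all copulas with $\Psi(C)(a,a)=d$ are, respectively,
\begin{align*}
\xi_-&=\begin{cases}4\sigma^3; & \text{if } d\le2a^2,\\ 2\sigma^2d/a; & \text{otherwise},\end{cases}\\
\Lambda_-&=\begin{cases}\frac12(2\sigma-c)_+^2; & \text{if } d\le2(a^2-ad+d^2),\\ 2\sigma^2(2-a/d)_+^2; & \text{otherwise}.\end{cases}
\end{align*}
For $a>\frac12$ the same holds with $(a,d)$ replaced by $(1-a,1-2a+d)$ in the formulas.
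\end{theorem}

\begin{remark}\label{rem:OR}
For $a=\frac12$ the theorem gives $\beta(\Psi(C))^{3/2}\le2\xi(C)$. Since $\beta(C)$ is four times the covariance of $\one\{U\le\frac12\}$ and $F_U(\frac12)$, we have $\beta(C)^2\le\beta(\Psi(C))$. This recovers the inequality $|\beta(C)|^3\le2\xi(C)$ of \cite{OR}.
\end{remark}

\section{Upper bounds for the two coefficients}\label{sec:upper}

By Propositions~\ref{prop:bounds} and~\ref{prop:attain}, both upper bounds come from the minimum of $K$ on $\Pad$. We again assume $0<a\le\frac12$. The answer is expressed through a radius $R$ and an angle $w$, whose geometric meaning is explained in Remark~\ref{rem:dido}.

The function $\psi(w)=(w-\sin w\cos w)/\sin^2w$ has derivative $2(\sin w-w\cos w)/\sin^3w$. It is thus an increasing bijection of $(0,\frac\pi2]$ onto itself.

\begin{definition}\label{def:A}
For $a^2<d<a$ define $R$ and $w$ by the first of the following cases that applies.
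\begin{enumerate}[(I)]
\item If $d\ge\pi\varepsilon/2$, let $w=\pi/2$ and $R=\varepsilon$.
\item If $2\varepsilon\cot\psi^{-1}(d/\varepsilon)\le1-2a$, let $w=\psi^{-1}(d/\varepsilon)$ and $R=\varepsilon/\sin^2w$.
\item Otherwise, let $w\in(0,\pi)$ solve $(\sin w)/w=c/L$, and let $R=L/(2w)$.
\end{enumerate}
Put
$$\Ar=R^2(w-\sin w\cos w)+\varepsilon(L-2Rw).$$
For $d=a^2$ and for $d=a$ put $\Ar=0$.
\end{definition}

\begin{lemma}\label{lem:par}
Let $a^2<d<a$. There is $\varphi\in[w,\frac\pi2]$ such that $\varepsilon=R\sin w\sin\varphi$ and the numbers
$$m_0=1-2a+d-R(w+\sin w\cos\varphi),\qquad m_1=d-R(w-\sin w\cos\varphi)$$
are nonnegative. Moreover, $m_0=0$ unless $\varphi=w$, and $m_1=0$ unless $\varphi=w=\frac\pi2$.
\end{lemma}

\begin{proof}
In cases (I) and (II) take $\varphi=w$. In case (I) we have $m_0\ge m_1=d-\pi\varepsilon/2\ge0$. In case (II) we have $m_1=0$ and $m_0=1-2a-2\varepsilon\cot w\ge0$.

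In case (III) define $\varphi\in(0,\frac\pi2]$ by $c\cos\varphi=1-2a$ and $c\sin\varphi=2\varepsilon$. We have $2R\sin w=c$, $2Rw=L$ and $2d=L-c\cos\varphi$. These give $\varepsilon=R\sin w\sin\varphi$ and $m_0=m_1=0$. The failure of (II) means that $d/\varepsilon<\psi(\varphi)$. Since $d/\varepsilon=(L/c-\cos\varphi)/\sin\varphi$, this is equivalent to $L/c<\varphi/\sin\varphi$, that is, to $w<\varphi$.
\end{proof}

The next lemma writes $K$ as a convex functional that can be minimized pointwise. For $P\sim\lambda\in\Pad$ and $t\in(0,1)$ put
$$G(t)=\EE\big[P(1-P)\one\{P\le t\}\big],\qquad H(t)=\varepsilon-G(t).$$

\begin{lemma}\label{lem:K}
For every $\lambda\in\Pad$,
\begin{gather}
K(\lambda)=2\varepsilon^2+\int_0^1\Big(\frac{G(t)^2}{t^2}+\frac{H(t)^2}{(1-t)^2}\Big)dt,\label{eq:K}\\
\int_0^1\frac{G(t)}{t^2}\,dt=1-2a+d-\lambda(\{0\}),\qquad \int_0^1\frac{H(t)}{(1-t)^2}\,dt=d-\lambda(\{1\}).\label{eq:constr}
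\end{gather}
\end{lemma}

\begin{proof}
Pairs with $p=0$ or $q=1$ do not contribute to $K$. For $0<p\le q<1$,
\begin{equation}\label{eq:split}
p(1-q)(1+q-p)=p(1-p)q(1-q)\Big(2+\frac{1-q}{q}+\frac{p}{1-p}\Big).
\end{equation}
Substitute $(1-q)/q=\int_q^1t^{-2}\,dt$ and $p/(1-p)=\int_0^p(1-t)^{-2}\,dt$. Fubini's theorem then gives \eqref{eq:K}. The same two formulas show that the integrals in \eqref{eq:constr} equal $\EE[(1-P)^2\one\{P>0\}]$ and $\EE[P^2\one\{P<1\}]$.
\end{proof}

We now describe the extremal law for $a^2<d<a$. Put
$$\theta_1=\frac{\varphi-w}2,\qquad\theta_2=\frac{\varphi+w}2,\qquad t(\theta)=\frac{\sin\theta}{\sin\theta+\cos\theta}.$$
Let $\lambda_*$ be the sum of an atom of mass $m_0$ at $0$, an atom of mass $m_1$ at $1$, and the image under $t(\cdot)$ of the measure $2R(\sin\theta+\cos\theta)^2\,d\theta$ on $[\theta_1,\theta_2]\subseteq[0,\frac\pi2]$.

\begin{proposition}\label{prop:value}
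For $a^2<d<a$ we have $\lambda_*\in\Pad$ and $K(\lambda_*)=\varepsilon-\Ar$.
\end{proposition}

\begin{proof}
All integrals in $\theta$ are taken over $[\theta_1,\theta_2]$. We use
\begin{gather*}
\int\sin2\theta\,d\theta=\sin w\sin\varphi,\qquad\int\cos2\theta\,d\theta=\sin w\cos\varphi,\\
\int\cos^22\theta\,d\theta=\tfrac12(w+\sin w\cos w\cos2\varphi).
\end{gather*}
By Lemma~\ref{lem:par}, the integrals of $t^2$, $t(1-t)$ and $(1-t)^2$ with respect to $\lambda_*$ are $d$, $\varepsilon$ and $1-2a+d$. Hence $\lambda_*$ has total mass $1$ and belongs to $\Pad$.

Let $G_*$ and $H_*$ be the functions associated with $\lambda_*$. At the point $t(\theta)$ with $\theta\in[\theta_1,\theta_2]$,
\begin{equation}\label{eq:Gstar}
G_*=R(\sin^2\theta-\sin^2\theta_1),\qquad G_*-H_*=R(\cos w\cos\varphi-\cos2\theta).
\end{equation}
Since $\lambda_*$ has no atoms in $(0,1)$, equation \eqref{eq:split} gives
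\begin{align*}
K(\lambda_*)-2\varepsilon^2&=2\int(G_*\cot\theta+H_*\tan\theta)\,R\sin2\theta\,d\theta\\
&=2R\int\big(\varepsilon+(G_*-H_*)\cos2\theta\big)\,d\theta=2Rw\varepsilon-R^2(w-\sin w\cos w).
\end{align*}
As $L=1-2\varepsilon$, this is the claimed value.
\end{proof}

\begin{proposition}\label{prop:opt}
For $a^2<d<a$, every $\lambda\in\Pad$ satisfies $K(\lambda)\ge K(\lambda_*)$.
\end{proposition}

\begin{proof}
Put $\alpha_0=R\sin^2\theta_1$ and $\alpha_1=R\cos^2\theta_2$. Then $\alpha_0+\alpha_1+\varepsilon=R$, and Lemma~\ref{lem:par} gives $\alpha_0m_0=\alpha_1m_1=0$. For $t=t(\theta)\in(0,1)$ consider the convex quadratic function
$$J_t(g)=\frac{g^2+2\alpha_0g}{t^2}+\frac{(\varepsilon-g)^2+2\alpha_1(\varepsilon-g)}{(1-t)^2}.$$
Its derivative vanishes when
$$g+\alpha_0=\frac{Rt^2}{t^2+(1-t)^2}=R\sin^2\theta.$$
The minimizer of $J_t$ on $[0,\varepsilon]$ is the point of this interval nearest to $R\sin^2\theta-\alpha_0$. By \eqref{eq:Gstar} it equals $G_*(t)$. This includes the ranges $\theta<\theta_1$ and $\theta>\theta_2$, where $G_*=0$ and $G_*=\varepsilon$.

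Thus $J_t(G(t))\ge J_t(G_*(t))$ for all $t$. Integrating and using Lemma~\ref{lem:K}, we obtain
$$K(\lambda)-2\alpha_0\lambda(\{0\})-2\alpha_1\lambda(\{1\})\ge K(\lambda_*)-2\alpha_0m_0-2\alpha_1m_1=K(\lambda_*).\qedhere$$
\end{proof}

This completes the main result.

\begin{theorem}\label{thm:upper}
Let $0<a\le\frac12$ and $d\in[a^2,a]$. Let $\varepsilon=a-d$ and let $\Ar$ be given by Definition~\ref{def:A}. The maxima of $\xi(C)$ and $\Lambda(C)$ over all copulas with $\Psi(C)(a,a)=d$ are
$$\xi_+=1-3\varepsilon+3\Ar,\qquad\Lambda_+=(1-2\varepsilon)^2+4\Ar,$$
and one copula attains both. On this set of copulas, $\xi$ takes every value in $[\xi_-,\xi_+]$ and $\Lambda$ takes every value in $[\Lambda_-,\Lambda_+]$. For $a>\frac12$ the same holds with $(a,d)$ replaced by $(1-a,1-2a+d)$ in the formulas.
\end{theorem}

\begin{proof}
The minimum of $K$ on $\Pad$ is $\varepsilon-\Ar$. For $a^2<d<a$ this follows from Propositions~\ref{prop:value} and~\ref{prop:opt}. For $d=a^2$ and $d=a$ the set $\Pad$ consists of one law, for which $K=\varepsilon$. The first claim now follows from Propositions~\ref{prop:bounds} and~\ref{prop:attain}(ii).

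The set $\Psi(\Cad)$ is convex. Along a segment of copulas, Spearman's footrule is affine and Kendall's tau is a polynomial of degree at most two. Hence all intermediate values occur.
\end{proof}

\begin{remark}\label{rem:dido}
Let $P$ be a nondecreasing function on $\II$ with law $\lambda\in\Pad$, and consider the plane curve with velocity $Z=(1-2P,\,2P(1-P))$. Since $|Z|=P^2+(1-P)^2$, it is a convex curve of length $L$. It joins the two sides of a horizontal strip of height $2\varepsilon$, and its chord has length $c$. The area between the curve and the chord is $\frac14\iint|\det(Z(s),Z(t))|\,ds\,dt$. Expanding the determinant shows that this area equals $\varepsilon-K(\lambda)$.

Minimizing $K$ is therefore Dido's problem in a strip, and $\Ar$ is the largest area. The optimal curve is a circular arc of radius $R$ and central angle $2w$, together with segments of lengths $m_0$ and $m_1$ on the sides of the strip.
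\end{remark}

\begin{corollary}\label{cor:stab}
Every copula $C$ satisfies \eqref{eq:stab} and
$$\Lambda(C)\le1-(4+2\pi)\|M-\Psi(C)\|_\infty^2.$$
Each of these three inequalities is an equality for copulas with arbitrarily small positive values of the norm involved.
\end{corollary}

\begin{proof}
By \eqref{eq:psi}, $\Psi(C)(u,v)-uv$ is the covariance of $F_U(u)$ and $F_U(v)$. So $\|\Psi(C)-\Pi\|_\infty$ is the largest value of $\sigma^2$ along the diagonal. For $u\le v$ we have $u-\Psi(C)(u,v)\le u-\Psi(C)(u,u)$. So $\|M-\Psi(C)\|_\infty$ is the largest value of $\varepsilon$.

Theorem~\ref{thm:lower} gives $\xi\ge4\sigma^3$ in both cases, because $d=a^2+\sigma^2\ge2a\sigma$. The integrand in \eqref{eq:K} is at least $\varepsilon^2/(t^2+(1-t)^2)$, so $K\ge(2+\frac\pi2)\varepsilon^2$, and Proposition~\ref{prop:bounds} gives the two upper bounds. Equality holds for the minimizers of $\xi$ with $d\le2a^2$ and for the maximizers in case (I), respectively.
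\end{proof}

For $a=\frac12$ case (II) does not occur, and Theorems~\ref{thm:lower} and~\ref{thm:upper} take the following form.

\begin{corollary}\label{cor:beta}
Let $\beta=\beta(\Psi(C))\in\II$. The exact region of $(\beta,\xi)$ and the exact region of $(\beta,\Lambda)$ are given by
$$\tfrac12\beta^{3/2}\le\xi\le\xi_+,\qquad\tfrac18\big(\beta+2\sqrt\beta-1\big)_+^2\le\Lambda\le\Lambda_+.$$
If $\beta\ge\frac{\pi-2}{\pi+2}$, then
$$\xi_+=1-\tfrac{3(4+\pi)}{32}(1-\beta)^2,\qquad\Lambda_+=1-\tfrac{2+\pi}{8}(1-\beta)^2.$$
If $0<\beta<\frac{\pi-2}{\pi+2}$, write $\beta=\frac{w-\sin w}{w+\sin w}$ with $w\in(0,\frac\pi2)$. Then
$$\xi_+=\frac{1+3\beta}4+\frac{3(w-\sin w\cos w)}{4(w+\sin w)^2},\qquad\Lambda_+=\frac{(1+\beta)^2}4+\frac{w-\sin w\cos w}{(w+\sin w)^2}.$$
If $\beta=0$, then $\xi_+=\Lambda_+=\frac14$.
\end{corollary}

\begin{example}
Let $a=\frac25$ and $d=\frac8{25}$, as in \cite[Example~5.8]{DKS}. Then $\sigma=\frac25$ and $\varepsilon=\frac2{25}$, and case (I) applies. The exact ranges are
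$$0.256=\tfrac{32}{125}\le\xi\le\tfrac{601-6\pi}{625}\approx0.931,\qquad0.18=\tfrac9{50}\le\Lambda\le\tfrac{609-8\pi}{625}\approx0.934.$$
Integrating the pointwise lower bound of \cite{DKS} gives only $\xi\ge\frac{16}{75}\approx0.213$.
\end{example}

\section{Positive semidefiniteness and several diagonal values}\label{sec:psd}

A partition of $\II$ into intervals $I_1,\dots,I_k$ assigns to a copula its \emph{mass matrix}, whose entries are the masses of the rectangles $I_i\times I_j$. A \emph{checkerboard copula} has constant density on each of these rectangles. A matrix is \emph{completely positive} if it is a finite sum of matrices $\mathbf p\mathbf p^T$ with $\mathbf p$ entry-wise nonnegative. We use two known facts. An entry-wise nonnegative positive semidefinite matrix of order at most $4$ is completely positive \cite{BS}. A checkerboard copula with a completely positive mass matrix lies in the range of $\Psi$ \cite[Theorem~4.5]{DKS}.

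\begin{definition}
Let $N\ge2$. A copula is \emph{positive semidefinite of order $N$} if it is the distribution function of $(V_1,V_2)$ for an exchangeable vector $(V_1,\dots,V_N)$ such that
$$\EE\big[f(V_1,\dots,V_k)f(V_{k+1},\dots,V_{2k})h(V_{2k+1},\dots,V_N)\big]\ge0$$
whenever $2k\le N$, the functions $f$ and $h$ are bounded and measurable, and $h\ge0$.
\end{definition}

Every $\Psi(C)$ has this property for all $N$, as one sees by taking $N$ conditionally independent responses. For a checkerboard copula, order $2$ means that the mass matrix is symmetric and positive semidefinite.

The matrix in the next proof has the zero pattern of a $5$-cycle, like the classical examples of matrices that are not completely positive \cite{BS}. What has to be arranged is that the diagonal section alone detects this.

\begin{proposition}\label{prop:four}
Let
$$(a_1,\dots,a_4)=\tfrac1{137}(48,67,70,89),\qquad(d_1,\dots,d_4)=\tfrac1{137}(30,36,39,71).$$
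There is a checkerboard copula $A$ with a positive semidefinite mass matrix and $A(a_i,a_i)=d_i$ for all $i$. No copula in the range of $\Psi$ has these four values.
\end{proposition}

\begin{proof}
Let $A$ be the checkerboard copula with splitting points $a_i$ and mass matrix
$$B=\frac1{137}\begin{bmatrix}30&0&0&12&6\\0&6&1&0&12\\0&1&1&1&0\\12&0&1&6&0\\6&12&0&0&30\end{bmatrix}.$$
It has the required values. The kernel of $B$ contains $\mathbf u=(-1,3,-6,3,-1)^T$ and $\mathbf v=(1,2,0,-2,-1)^T$, and the central $3\times3$ block of $B$ is positive definite. Hence $B$ is positive semidefinite.

For $0=x_0\le x_1\le\dots\le x_4\le x_5=1$ put $p_i=x_i-x_{i-1}$ and $z_i=x_i(1-x_i)$. The polynomial
$$W(x_1,\dots,x_4)=68(p_1+p_5)+287(p_2+p_4)+108p_3+373(z_1+z_4)-503(z_2+z_3)$$
is a linear combination of $1$, the $x_i$ and the $x_i^2$. If we replace $x_i$ by $a_i$ and $x_i^2$ by $d_i$ in it, we get
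\begin{equation}\label{eq:zero}
\tfrac1{137}(68\cdot96+287\cdot38+108\cdot3+373\cdot36-503\cdot62)=0.
\end{equation}
On the other hand, homogenizing with $p_1+\dots+p_5=1$ and comparing coefficients gives
$$W=3(\mathbf u^T\mathbf p)^2+65(\mathbf v^T\mathbf p)^2+486(p_1p_2+p_4p_5)+10p_3(p_1+p_5)+34p_2p_4.$$
Suppose $W=0$. Then $\mathbf u^T\mathbf p=0$ forces $p_2+p_4>0$, and by symmetry we may assume $p_2>0$. Then $p_1=p_4=0$, so $p_5=2p_2$, and hence $p_3=0$. But now $\mathbf u^T\mathbf p=p_2\ne0$. Thus $W>0$.

If $\Psi(C)(a_i,a_i)=d_i$ for all $i$, then \eqref{eq:psi} and \eqref{eq:zero} give $\int_0^1W(F_t(a_1),\dots,F_t(a_4))\,dt=0$, which is impossible.
\end{proof}

With one more point, this example can be placed in a small corner of the unit square, where conditions of a fixed order no longer detect it. A related scaling argument is used for copositive matrices in \cite{DDGH}.

\begin{proposition}\label{prop:five}
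For every $N\ge2$ there are a copula $A$, positive semidefinite of order $N$, and five diagonal points such that no $\Psi(C)$ agrees with $A$ at all five.
\end{proposition}

\begin{proof}
Choose $\eta>0$ such that $W>2\eta$ for $0\le x_1\le\dots\le x_4\le1$. Let $x_5$ now be a free variable. For large $D$,
$$\widetilde W=W(x_1,\dots,x_4)-\eta+D(x_5-1)^2\ge0\qquad\text{whenever }0\le x_1\le\dots\le x_5.$$
Indeed, by continuity there is $\gamma>1$ such that $W\ge\eta$ for $x_5\le\gamma$. For $x_5\ge\gamma$, the ratio $|W-\eta|/(x_5-1)^2$ is bounded.

Write $x_i=y_1+\dots+y_i$. On polynomials in $y_1,\dots,y_5$ of degree at most $2$, define a linear functional by $\LL_0(1)=1$, $\LL_0(y_i)=\sum_jB_{ij}$ and $\LL_0(y_iy_j)=B_{ij}$. It is nonnegative on monomials and on squares, and $\LL_0(\widetilde W)=-\eta$ by \eqref{eq:zero}. Let $\mathcal E$ denote the expectation for independent standard exponential variables $y_i$. For small $\zeta>0$ the functional $\LL=(1-\zeta)\LL_0+\zeta\mathcal E$ satisfies $\LL(\widetilde W)<0$. For $k=2$ it also satisfies
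\begin{equation}\label{eq:pos}
\LL(mg^2)>0\quad\text{for all monomials $m$ and polynomials $g\ne0$ with }\deg(mg^2)\le k.
\end{equation}

We extend $\LL$ successively to the degrees $k=3,\dots,N$ by setting $\LL=T_k\mathcal E$ on the monomials of degree $k$. Suppose $\deg m+2j=k$. Split the matrix of the form $g\mapsto\LL(mg^2)$ into blocks, according to whether a monomial of $g$ has degree less than $j$ or equal to $j$. The first diagonal block is positive definite by induction. The off-diagonal blocks do not depend on $T_k$, and the last block is $T_k$ times a positive definite matrix. So \eqref{eq:pos} holds in degree $k$ when $T_k$ is large.

Put $p_i=sy_i$ for $i\le5$ and $p_6=1-sx_5$, where $s>0$. For a monomial $m$ in the $y_i$ and $l\ge0$, the form $g\mapsto\LL(mp_6^lg^2)$ converges to the positive definite form in \eqref{eq:pos} as $s\to0$. Only finitely many such forms have degree at most $N$. Hence, for small $s$,
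\begin{equation}\label{eq:pos2}
\LL(p_{i_1}\cdots p_{i_l}\,g^2)\ge0\qquad\text{whenever }l+2\deg g\le N.
\end{equation}
Since $p_1+\dots+p_6=1$, the numbers $\LL(p_{i_1}\cdots p_{i_N})$ form an exchangeable law on $\{1,\dots,6\}^N$.

Divide $\II$ into consecutive intervals of lengths $\LL(p_i)>0$. Draw $N$ indices from this law, and then draw $V_1,\dots,V_N$ independently and uniformly from the corresponding intervals. By \eqref{eq:pos2}, the copula $A$ of $(V_1,V_2)$ is positive semidefinite of order $N$. At the points $b_i=s\LL(x_i)$, $i\le5$, it has the values $A(b_i,b_i)=s^2\LL(x_i^2)$. If some $\Psi(C)$ had the same values, we would get the contradiction
$$\LL(\widetilde W)=\int_0^1\widetilde W\big(F_t(b_1)/s,\dots,F_t(b_5)/s\big)\,dt\ge0.\qedhere$$
\end{proof}

Let us say that order $N$ \emph{suffices for $n$ points} if, for any $n$ diagonal points, every copula that is positive semidefinite of order $N$ agrees at these points with some $\Psi(C)$.

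\begin{theorem}\label{thm:psd}
Order $2$ suffices for $n$ points if and only if $n\le3$. If $n\ge5$, then no order $N$ suffices for $n$ points.
\end{theorem}

\begin{proof}
For $n\le3$, the mass matrix of the partition given by the points is entry-wise nonnegative, positive semidefinite and of order at most $4$. It is therefore completely positive, and the checkerboard copula with this mass matrix lies in the range of $\Psi$. The negative statements follow from Propositions~\ref{prop:four} and~\ref{prop:five}.
\end{proof}

\begin{remark}
Two implications are left open in \cite[Figure~1]{DKS}. Implication (P4) states that a checkerboard copula with a positive semidefinite mass matrix lies in the range of $\Psi$. By Proposition~\ref{prop:four} it fails even if only the diagonal section is to be matched. Implication (P3) states that a checkerboard copula in the range of $\Psi$ has a completely positive mass matrix, and it is true. The mass matrix is $\int_0^1\mathbf p(t)\mathbf p(t)^T\,dt$ with $p_i(t)=\mu_t(I_i)$, and by Carath\'eodory's theorem this integral is a finite convex combination of matrices of the same form.
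\end{remark}

\section{Concluding remarks}\label{sec:concl}

We found the exact ranges of Chatterjee's coefficient and of the coefficient of separation when one diagonal value of the Markov product is given. The two ends of these ranges behave differently. The minima need only two groups and have a separate construction for each coefficient, while the maxima share one model that comes from a circular arc. Only the conditional laws of the response enter the proofs. The results therefore apply without change to the transformation of \cite{Fu} with several explanatory variables.

Three questions remain open here. We have treated $\xi$ and $\Lambda$ one at a time, and their joint region is not determined, although Remark~\ref{rem:43} gives the best linear bound through the origin. We have not found their ranges when several diagonal values are given. Finally, Theorem~\ref{thm:psd} does not decide whether some order $N\ge3$ suffices for four points.

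\end{document}
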